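# Parametric Level Correlations of Arbitrary Order in Crossovers between the Wigner–Dyson Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations among any fixed number of levels, each taken at its own value of the external parameters, are determined for a Gaussian orthogonal or symplectic Hamiltonian with finitely many independent Gaussian perturbations. The perturbations may preserve or break time reversal and may act on spin. When the symmetry at every chosen parameter value is unitary or symplectic, the $n$-level correlator is proved to converge in the bulk, with error $O(N^{-1/2})$, to an explicit, absolutely convergent integral over commuting variables. This covers the orthogonal-unitary, symplectic-unitary and orthogonal-symplectic crossovers. For scalar parameters, points of orthogonal symmetry are reached by a controlled limit, and the spectra are shown to converge jointly in law.

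&nbsp;

The levels of a chaotic quantum system are expected to follow one of three random matrix ensembles, selected by its behavior under time reversal [1]. A weak magnetic field or spin-orbit coupling carries the system continuously from one ensemble to another. For the two crossovers ending in the unitary class, Pandey and Mehta found all correlation functions of a single spectrum [2]. Eisley and Zhang recently proved that the gap statistics of the orthogonal-unitary crossover are shared by Wigner matrices [3].

One may also compare spectra taken at different values of external parameters [4]. Taniguchi, Hashimoto, Simons and Altshuler [5] treated one perturbation that respects time reversal together with one that breaks it. Using Efetov's supermatrix method [6], they expressed the *two-level* parametric correlator of both crossovers as a triple integral.

Beyond two levels, the exact results known to us require a unitarily invariant ingredient. Pfaffian formulas hold when successive Hamiltonians differ by independent increments from the Gaussian unitary ensemble [7]. Determinantal formulas hold for two Hamiltonians of the unitary class [8]. Neither describes three values of a magnetic field or gate voltage. For the orthogonal-symplectic crossover we know of no exact result even for a single spectrum. It is described as open in Ref. [9], which gives a semiclassical expansion, and a small-matrix surmise is given in Ref. [10].

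In this Letter we obtain the parametric correlators of every order in all three crossovers, for Gaussian ensembles with any number of parameters. We count eigenvalues together with their eigenvectors by the Kac–Rice formula. This approach was developed for non-Hermitian matrices by Fyodorov [11], and a parametric two-level version for the Ginibre ensemble is announced in Ref. [12]. The law of one eigenpair in the orthogonal-unitary crossover is due to Sommers and Iida [13]. We average the Kac–Rice determinant by the usual duality for characteristic polynomials [12,14]. The new ingredients are an exact reduction to the subspace spanned by the chosen eigenvectors, and bounds that control the limit when these vectors are nearly dependent.

Let $T$ be complex conjugation ($\tau=1$), or conjugation followed by $\mathrm{diag}(i\sigma_2,\dots,i\sigma_2)$ ($\tau=-1$, all dimensions even), so that $T^2=\tau$. A rectangular matrix $A$ is *even* or *odd* if $TAT^{-1}=\pm A$. The even $p\times q$ matrices form a real Euclidean space $\mathcal R_{p,q}$ of dimension $pq$, with $\|A\|^2=\operatorname{tr}A^\dagger A$. Volumes and $\delta$-functions refer to this norm, and for a family of matrices the squared norms are added. A random Hermitian matrix $V$ of given parity is *standard* if its density is proportional to $e^{-\|V\|^2/4}$.

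Take independent standard $N\times N$ matrices $H_0,V_1,\dots,V_d$, with $H_0$ even and each $V_\mu$ of prescribed parity. Fix $E\in(-2,2)$ and put $\kappa=\sqrt{1-E^2/4}$ and $\theta=E/2\kappa$. A *coupling* $x$ is a family of Hermitian $k\times k$ matrices $x^\mu$, each with the parity of $V_\mu$. It defines the symmetric operator

$$H(x)\Psi=\kappa(\sqrt N H_0-NE)\Psi+\sum_\mu V_\mu\Psi x^\mu-\theta\,\Psi\sum_\mu (x^\mu)^2,\qquad \Psi\in\mathcal R_{N,k}.\tag{1}$$

The last term removes the mean drift of the levels.

We call $x$ irreducible if no proper nonzero subspace of $\mathbb C^k$ is invariant under $T$ and all $x^\mu$. Every coupling is a direct sum of irreducible ones. For irreducible $x$, Schur's lemma shows that the even matrices commuting with all $x^\mu$ form a division algebra $\mathbb D$ of dimension $\beta=1,2$ or $4$, whose Hermitian elements are scalars [1]. Right multiplication by $\mathbb D$ commutes with $H(x)$. The *levels* $\lambda_i(x)$ are the eigenvalues of $H(x)$, with multiplicities divided by $\beta$.

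For example, take $k=2$, with $x^\mu=y^\mu$ for even $V_\mu$ and $x^\mu=y^\mu\sigma_2$ for odd $V_\mu$, where $y\in\mathbb R^d$. If some odd component of $y$ is nonzero, then $\beta=2$ and the levels are the eigenvalues of

$$M(y)=\kappa(\sqrt NH_0-NE)+\sum_\mu y^\mu V_\mu-\theta|y|^2 .\tag{2}$$

We call these *scalar* parameters. Ref. [5] has one of each parity. If all odd components vanish, $M(y)$ corresponds to $\beta=4$ for $\tau=-1$, and to $k=\beta=1$ for $\tau=1$.

As a second example, take $\tau=1$, three odd perturbations, and $x=y(\sigma_1\otimes\sigma_2,\ \sigma_2\otimes1,\ \sigma_3\otimes\sigma_2)$ with $y\neq0$. Then $\beta=4$. At $E=0$ the levels are the Kramers doublets of $\sqrt NH_0\otimes1+y\sum_\mu V_\mu\otimes\sigma_\mu^{\mathsf T}$. This is the orthogonal-symplectic crossover.

Fix irreducible couplings $x_1,\dots,x_n$, with data $k_l,\beta_l,\mathbb D_l$. Couplings conjugate by an even unitary have the same levels, so we take any two of them to be equal or non-conjugate. We wish to find

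$$R_N(\omega)=\Big\langle{\sum_{i_1,\dots,i_n}}'\ \prod_{l=1}^n\delta\big(\omega_l-\lambda_{i_l}(x_l)\big)\Big\rangle ,\tag{3}$$

where the prime forbids using the same level of the same coupling twice.

Put $m=\sum k_l$, $\mathbf x^\mu=\bigoplus_l x_l^\mu$ and $\boldsymbol\omega=\bigoplus_l\omega_l1_{k_l}$. Let $\mathcal C\subset\mathcal R_{m,m}$ be the commutant of the $\mathbf x^\mu$, let $\mathcal C_a$ be its anti-Hermitian part, and let $\Pi$ be the orthogonal projection on $\mathcal C$. We call $u=(\Psi_1,\dots,\Psi_n)\in\mathcal R_{N,m}$ *normalized* if $\Pi(u^\dagger u)=1$. This means that $\|\Psi_l\|^2=k_l$, and that $\Psi_l\mathbb D_l\perp\Psi_{l'}\mathbb D_l$ when $l\ne l'$ and $x_l=x_{l'}$. The normalized matrices form a compact manifold. Its open subset of matrices of rank $m$ is denoted $\mathcal S_N$, and we write $\mathcal Y_u=(u\mathcal C_a)^\perp$.

Let $w\in\mathcal S_m$, and let $h,v_\mu$ be Hermitian $m\times m$ matrices with the parities of $H_0,V_\mu$. Define

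$$X^\mu=w\mathbf x^\mu w^{-1},\qquad \nabla_\mu\xi=\xi\mathbf x^\mu-X^\mu\xi,\qquad \mathcal A\xi=h\xi+\sum_\mu v_\mu\xi\mathbf x^\mu-\xi\boldsymbol\omega.\tag{4}$$

We also double the columns, writing $\Xi=(\xi,\xi')$. The operators (4) and the matrices $\mathbf x^\mu,\boldsymbol\omega$ act on both halves. With $J=\left(\begin{smallmatrix}0&1_m\\-1_m&0\end{smallmatrix}\right)$ and $A^t=(TAT^{-1})^\dagger$, the bilinear form $\{\Xi,\Xi'\}=\operatorname{tr}\Xi^t\Xi'J$ is antisymmetric. For a real subspace $\mathcal U$ of even matrices with $m$ columns, $\operatorname{pf}\mathcal M$ denotes the Pfaffian of $\{\Xi,\mathcal M\Xi'\}$ divided by that of $\{\Xi,\Xi'\}$, both taken on the complex span of $\mathcal U\oplus\mathcal U$. Unless stated otherwise, $\mathcal U=(w\mathcal C)^\perp$.

Finally, let $\mathcal D$ be the space of Hermitian $2m\times2m$ matrices commuting with $JT$. Let $\mathcal Q=\{Q\in\mathcal D:Q^2=1,\ \operatorname{tr}Q=0\}$, with invariant probability measure $dQ$. A hat denotes right multiplication.

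Our main result is the following. *Suppose that every $\beta_l$ is $2$ or $4$. For large $N$ the measure (3) has a density, and*

$$R_N(\omega)=R(\omega)+O\big(N^{-1/2}\Delta(\omega)\big)\tag{5}$$

*uniformly for bounded $\omega$, with $E$ and the couplings fixed. The limit is independent of $E$ and equals the absolutely convergent integral*

$$\boxed{\,R(\omega)=c_m\gamma\,\Delta(\omega)\int_{\mathcal S_m}\!dw\,e^{-\|X\|^2/2}\int\! dh\,\Big\langle\delta(\mathcal Aw)\int_{\mathcal Q}\!dQ\,e^{S[Q]}\operatorname{pf}\Big(\mathcal A+i\sum_\mu\nabla_\mu^\dagger\hat Q\nabla_\mu\Big)\Big\rangle_{v}\,}\tag{6}$$

*Here the $v_\mu$ are independent and standard, $\delta$ is the $\delta$-function of $\mathcal Y_w$, and*

$$S[Q]=\frac i2\operatorname{tr}\boldsymbol\omega Q+\frac14\sum_\mu\operatorname{tr}(\mathbf x^\mu Q)^2,\qquad \Delta(\omega)=\prod_{l<l',\ x_l=x_{l'}}|\omega_l-\omega_{l'}|^{\beta_l}.$$

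*The constants are $\gamma=\prod_{\beta_l=2}(2\pi)^{-1}\prod_{\beta_l=4}(2\pi^2k_l)^{-1}$ and*

$$c_m=\begin{cases}\displaystyle \frac{2^{m^2/2}}{(2\pi)^{m(m+3)/4}}\prod_{j=1}^m\Gamma(j/2)\prod_{j=1}^{m/2}\frac{\Gamma(2j)}{\Gamma(2j+m)},&\tau=1,\\[3ex] \displaystyle \frac{2^{-m(m+1)/4}}{(2\pi)^{m^2/4}}\prod_{j=1}^{m/2}\Gamma(2j)\prod_{j=1}^{m}\frac{\Gamma(j/2)}{\Gamma((j+m)/2)},&\tau=-1.\end{cases}\tag{7}$$

The mean level spacing of (2) is $\pi$ when $\beta=2$. Thus for $n=2$ and two non-conjugate scalar points with $\beta=2$, the quantity $\pi^2R-1$ is, after rescaling, the correlator studied in Ref. [5].

Two special cases check the normalization. First take $n=1$, $\tau=1$ and one odd scalar parameter, and put $\alpha=2y^2$. Then $\mathcal Q$ is a four-sphere. The component of $Q$ commuting with $\mathbf x$ has relative length $\lambda$, with density $3\lambda^2$. With $t=(\det w)^{-2}$, Eq. (6) becomes

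$$\pi R=\alpha\int_1^\infty\! dt\int_0^1\! d\lambda\,\lambda^2e^{-\alpha(t-\lambda^2)}\big[1+2\alpha(t-1+\lambda^2)\big]=\Big[\lambda^3e^{-\alpha(1-\lambda^2)}\Big]_0^1=1 .$$

Second, for $n=2$, $\tau=-1$ and $d=0$, it gives $R\simeq(\omega_1-\omega_2)^4/540\pi^2$ at small separation, the known symplectic value.

We now prove Eq. (5). Constants $C$ may depend on $E$, the couplings and a bound for $\omega$, but not on $N$ or the integration variables. Put

$$\mathcal L=H(\mathbf x)-\hat{\boldsymbol\omega},\qquad z=\boldsymbol\omega+\theta\sum_\mu(\mathbf x^\mu)^2 ,$$

and let $\mathcal A_\theta$ be $\mathcal A$ with $\boldsymbol\omega$ replaced by $z$. A normalized solution of $\mathcal Lu=0$ is a choice of $n$ eigenvectors. For every $u$ we have $\mathcal Lu\in\mathcal Y_u$. Indeed, right multiplication by $\mathcal C_a$ is skew and commutes with $H(\mathbf x)$, while for normalized $u$ the map $c\mapsto uc$ is an isometry on $\mathcal C$.

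The first task is to control linear dependence among the eigenvectors. Let $dg$ be Haar measure on the unitary group of the unital complex algebra generated by the $\mathbf x^\mu$. Averaging $g^\dagger Ag$ projects $A$ on the commutant. Hence for normalized $u$,

$$\int\|uge\|^2\,dg=\|e\|^2,\qquad e\in\mathbb C^m.\tag{8}$$

It follows that, for $N\ge n+m^2$, almost surely every normalized solution has rank $m$. To see this, fix $\omega$ and a normalized $u$ of rank $r<m$. Rotate by an even unitary so that $u$ consists of an $r\times m$ block $w$ followed by zeros. The last $N-r$ rows of $\mathcal Lu=0$ read $bw+\sum B_\mu w\mathbf x^\mu=0$, where $b$ and $B_\mu$ are off-diagonal blocks of $\kappa\sqrt NH_0$ and $V_\mu$.

By (8), $\ker w$ is not invariant under all the $\mathbf x^\mu$. The rows of $w$ and of the $w\mathbf x^\mu$ therefore span at least $r+1$ dimensions. So there are at least $(N-r)(r+1)$ independent real conditions on $(H_0,V)$. The pairs $(\omega,u)$ of rank $r$ have dimension at most $n+r(N-r)+rm$, which is smaller. The semialgebraic set of all such solutions thus projects to a null set of $(H_0,V)$.

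Eq. (8) also has a quantitative form. Each $g$ is a polynomial in the $\mathbf x^\mu$ of bounded degree with bounded coefficients, and $wgw^{-1}$ is the same polynomial in the $X^\mu$. Writing $wge=(wgw^{-1})we$ in (8) gives

$$\|w^{-1}\|\le C(1+\|X\|)^C,\qquad w\in\mathcal S_m.\tag{9}$$

Next consider the linear map $\Lambda(h,v)=hw+\sum v_\mu w\mathbf x^\mu$ into $\mathcal Y_w$. Its adjoint sends $wc$ to the collection

$$\tfrac12w(c+c^\dagger)w^\dagger,\qquad \tfrac12w(c\mathbf x^\mu+\mathbf x^\mu c^\dagger)w^\dagger .$$

The seminorm $\|c+c^\dagger\|+\sum\|c\mathbf x^\mu+\mathbf x^\mu c^\dagger\|$ vanishes exactly on $\mathcal C_a$. For $wc\in\mathcal Y_w$ we therefore have

$$\|wc\|\le C\operatorname{dist}(c,\mathcal C_a)\le C\|w^{-1}\|^2\,\|\Lambda^*(wc)\|.$$

Thus $\Lambda$ is onto. By (9), $\delta(\mathcal A_\theta w)\,dh\,dv$ is Lebesgue measure on an affine subspace, times a factor at most $C(1+\|X\|)^C$. On that subspace

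$$h+\sum_\mu v_\mu X^\mu=wzw^{-1},\tag{10}$$

so $\|h\|\le C(1+\|v\|+\|X\|)^C$. A large negative power of $1+\|h\|+\|v\|$ is integrable uniformly over affine subspaces, and $\mathcal S_m$ has finite volume. Consequently, for large $p$,

$$\int_{\mathcal S_m}dw\int dh\,dv\ \delta(\mathcal A_\theta w)\,(1+\|v\|+\|X\|)^{-p}\le C.\tag{11}$$

At $\theta=0$ this proves the absolute convergence of (6).

We can now count solutions. For $u\in\mathcal S_N$, rotated so that only its top $m\times m$ block $w$ is nonzero, $\mathcal Y_u=\mathcal Y_w\oplus\mathcal R_{N',m}$, where $N'=N-m$. The Gaussian vector $\mathcal Lu$ is nondegenerate in this space, since $\Lambda$ and $b\mapsto bw$ are onto. The solutions $(\omega,u,H_0,V)$ therefore form a manifold. By Sard's theorem, for almost every $(H_0,V)$ the derivative of $(\omega,u)\mapsto\mathcal Lu$ maps onto $\mathcal Y_u$ at every zero.

The tangent space of $\mathcal S_N$ is $u\mathcal C_a\oplus(u\mathcal C)^\perp$, and at a zero the derivative is

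$$(\delta\omega,\ uc+\xi)\mapsto-u\,\delta\boldsymbol\omega+u[\boldsymbol\omega,c]+\mathcal L^\perp\xi ,$$

where $\mathcal L^\perp$ is the restriction of $\mathcal L$ to $(u\mathcal C)^\perp$. Its normal Jacobian is $\prod_lk_l^{1/2}\,\Delta(\omega)\,|\det\mathcal L^\perp|$. In particular, the levels are almost surely simple. Each term of (3) then corresponds to a product of spheres in the $\Psi_l\mathbb D_l$, of volume $\prod_l k_l^{(\beta_l-1)/2}|S^{\beta_l-1}|$.

Since $\beta_l\ge2$, each $\mathbb D_l$ contains a square root of $-1$. Hence $m$ is even, $\mathcal L^\perp$ commutes with a complex structure, and $\det\mathcal L^\perp\ge0$. The Kac–Rice formula [15], which here is the coarea formula for the two projections of the solution manifold, gives

$$R_N(\omega)=\gamma\,\Delta(\omega)\int_{\mathcal S_N}du\,\big\langle\delta(\mathcal Lu)\det\mathcal L^\perp\big\rangle.\tag{12}$$

To remove $N$ from the domain of integration, fiber $\mathcal S_N$ over the Grassmannian $\mathrm{Gr}_{N,m}$ of $T$-invariant $m$-dimensional subspaces, by sending $u$ to its range. A variation $\zeta$ of the bottom block moves the range by $\zeta w^{-1}$. So $du=|\det w|^{N'}dw\,d\mathrm{Gr}$, and the average in (12) is invariant under rotations of the range.

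Let $h,v_\mu$ be the upper left blocks, and $b,B_\mu$ the lower left blocks, of $\kappa(\sqrt NH_0-NE)$ and $V_\mu$. Then

$$\delta(\mathcal Lu)=\delta(\mathcal A_\theta w)\,|\det w|^{-N'}\,\delta\Big(b+\sum_\mu B_\mu X^\mu\Big),$$

and the large powers of $\det w$ cancel. Regard $B$ as a block row and $X$ as a block column. Integration over $b$ leaves the weight $e^{-\|BX\|^2/2\kappa^2N}$, whose mean over $B$ is $e^{-N'D/2}$ with

$$D=\log\det(1+X^\dagger X/\kappa^2N).$$

Normalize $dv$ so that $\int e^{-\|v\|^2/4}dv=1$. We obtain the exact formula

$$R_N=\gamma\Delta\int_{\mathcal S_m} dw\int dh\,dv\ \delta(\mathcal A_\theta w)\,W_N\,K_N\big\langle\det\mathcal L^\perp\big\rangle,\tag{13}$$

$$W_N=\exp\Big[-\frac{\|v\|^2}4-\theta\operatorname{tr}h-\frac{\|h\|^2}{4\kappa^2N}-\frac{N'D}2\Big],\qquad K_N=\frac{\operatorname{Vol}(\mathrm{Gr}_{N,m})\,e^{-mNE^2/4}}{(4\pi\kappa^2N)^{m(m+\tau)/4}(2\pi\kappa^2N)^{mN'/2}} .$$

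The remaining average is over the lower right blocks and over $B$, which is now distributed as the original $B$ multiplied on the right by $(1+XX^\dagger/\kappa^2N)^{-1/2}$. Hence $G=B^\dagger B/N$ has uniformly bounded moments of each order, and

$$\langle\|G-1\|^2\rangle^{1/2}\le CN^{-1/2}(1+\|X\|^2).\tag{14}$$

On $(w\mathcal C)^\perp\oplus\mathcal R_{N',m}$, the upper left block of $\mathcal L^\perp$ is the compression of $\mathcal A_\theta$, and its lower left block is $\sum B_\mu\nabla_\mu$.

We average first over the lower right blocks. Write $\det\mathcal L^\perp=\operatorname{pf}\mathcal L$, with $\mathcal U=(u\mathcal C)^\perp$, as the integral of $e^{\{\Xi,\mathcal L\Xi\}/2}$ over anticommuting variables. From now on $\Xi$ denotes their bottom $N'\times2m$ part. For standard $V$ of parity $s$ and $A^t=sA$, one has $\langle e^{\operatorname{tr}VA}\rangle=e^{\operatorname{tr}A^2}$. Apply this with $A=-\frac12\Xi\mathbf x^\mu J\Xi^t$, and likewise for $H_0$. The result is

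$$\exp\big[-\tfrac14\operatorname{tr}P\,\mathcal K(P)\big],\qquad P=J\Xi^t\Xi,\qquad\mathcal K(P)=\kappa^2NP+\sum_\mu\mathbf x^\mu P\mathbf x^\mu .$$

Here $P=JP^tJ^{-1}$ lies in the complexification of $\mathcal D$, and $\mathcal K$ is positive on $\mathcal D$ for large $N$. The exponential therefore equals $\langle e^{i\operatorname{tr}FP/2}\rangle$, where $F\in\mathcal D$ has density proportional to $e^{-\operatorname{tr}F\mathcal K^{-1}(F)/4}$. Since $\operatorname{tr}FP=\{\Xi,\Xi F\}$, the lower right block of $\mathcal L$ is replaced by right multiplication by $iF-\kappa NE-z$.

The integrand in $F$ is a Gaussian times a polynomial, so we may shift the contour. Put $F=\kappa N\Phi_--iz$, where $\Phi\in\mathcal D$ and $\Phi_\pm=\Phi\pm iE/2$. The block becomes $i\kappa N\hat\Phi_+$. Taking the Schur complement, the average at fixed $B$ is

$$(i\kappa N)^{mN'}\Big(\frac N{4\pi}\Big)^{m(2m-\tau)/2}\!\int_{\mathcal D}\! d\Phi\ e^{-\frac N4\operatorname{tr}\Phi_-^2+\varphi_N}(\det\Phi_+)^{N'/2}\operatorname{pf}\Big(\mathcal A_\theta+\frac i\kappa\sum_{\mu,\nu}\nabla_\mu^\dagger G_{\mu\nu}\hat\Phi_+^{-1}\nabla_\nu\Big),\tag{15}$$

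where expansion of $\mathcal K^{-1}$ gives

$$\varphi_N=\frac i{2\kappa}\operatorname{tr}z\Phi_-+\frac1{4\kappa^2}\sum_\mu\operatorname{tr}(\mathbf x^\mu\Phi_-)^2+O\Big(\frac{1+\|\Phi\|^2}N\Big).$$

The power of $\det\Phi_+$ is a polynomial: for $\tau=1$ the eigenvalues of $\Phi$ come in pairs, and for $\tau=-1$ the number $N'$ is even.

Expand the Pfaffian in monomials in the entries of $\Phi_+^{-1}$. The coefficients are polynomially bounded in $h,v,X,G$, uniformly in $w$. It thus suffices to apply Laplace's method to finitely many integrals that do not involve these variables. The possible poles at $E=0$ are absorbed by a fixed power of $\det\Phi_+$.

Each of the $2m$ eigenvalues $f$ of $\Phi$ contributes $N$ times

$$-\tfrac14(f-iE/2)^2+\tfrac12\log(f+iE/2)$$

to the exponent. The real part of this function is maximal only at $f=\pm\kappa$. There its derivative vanishes and its second derivative is $-\kappa(\kappa\mp iE/2)$. The saddle manifolds are therefore $\Phi=\kappa Q$ with $Q^2=1$, they are nondegenerate in the normal directions, and the region away from them is exponentially small.

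The manifold on which $Q$ has $j$ positive eigenvalues has dimension $j(2m-j)$. Hence $\mathcal Q$ dominates, and the others are smaller by a factor $O(N^{-1/2})$. The normal space of $\mathcal Q$ consists of two blocks of dimension $m(m-\tau)/2$. On $\kappa\mathcal Q$ we have $\Phi_+^{-1}=\Phi_-=\kappa(Q-i\theta)$ and $i^{mN'}(\det\Phi_+)^{N'/2}=1$, and

$$\varphi_N=S[Q]+\varphi+O(1/N),\qquad \varphi=\theta\operatorname{tr}\boldsymbol\omega+\tfrac12\theta^2\|\mathbf x\|^2 ,$$

with the traces in $\varphi$ taken over $\mathbb C^m$. The overall Laplace factor is

$$K_N'=(\kappa N)^{mN'}e^{-mN/2+mNE^2/4}\Big(\frac N{4\pi}\Big)^{m(2m-\tau)/2}\Big(\frac{2\pi}{\kappa N}\Big)^{m(m-\tau)/2}\kappa^{m^2}\operatorname{Vol}\mathcal Q .$$

To evaluate the volumes, integrate $e^{-\|u\|^2/2}$ over $\mathcal R_{N,m}$ using the fibration by the range and Gram–Schmidt orthogonalization. With $a=1$ for $\tau=1$ and $a=2$ for $\tau=-1$,

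$$\operatorname{Vol}(\mathrm{Gr}_{N,m})=(\pi a)^{mN'/2}\prod_{j=1}^{m/a}\frac{\Gamma(a^2j/2)}{\Gamma(a^2j/2+aN'/2)} .$$

Since $(JT)^2=-\tau$, the volume of $\mathcal Q$ is $8^{m^2/2}$ times that of $\mathrm{Gr}_{2m,m}$ in the opposite class. By Stirling's formula all powers of $N$ and $\kappa$ cancel, and $K_NK_N'=c_m+O(1/N)$ with $c_m$ as in (7). Averaging over $B$ with the help of (14), we find on the subspace (10)

$$\begin{aligned}K_N\langle\det\mathcal L^\perp\rangle={}&c_me^{\varphi}\int dQ\,e^{S[Q]}\operatorname{pf}\Big(\mathcal A_\theta+\sum_\mu\nabla_\mu^\dagger(\theta+i\hat Q)\nabla_\mu\Big)\\&+O\big(N^{-1/2}(1+\|v\|+\|X\|)^C\big).\end{aligned}\tag{16}$$

To insert this in (13) we need a bound on $W_N$. We claim that on (10), for every $p$ and all $N\ge N(p)$,

$$W_N\le C_p(1+\|v\|+\|X\|)^{-p}.\tag{17}$$

Put $h_0=(h+\kappa NE)/\kappa\sqrt N$, so that

$$-4\log W_N=\|h_0\|^2+\|v\|^2-mNE^2+2N'D.$$

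Work in a basis of left singular vectors of $w$, ordered so that the singular values $s_i$ decrease. Factor $1+X^\dagger X/\kappa^2N=U^\dagger U$, with $U$ upper triangular and positive diagonal entries $r_i$. Since $U^{-1}$ is a contraction, $r_i\ge1$. Define

$$\rho_i=\frac2{1+r_i^2},\qquad Y=U^{-1}\operatorname{diag}(r_i\rho_i).$$

Then $Y$ is an upper triangular contraction with diagonal $\rho_i$. The matrix $w^{-1}Yw$ is unitarily equivalent to $(Y_{ij}s_j/s_i)$, so it is bounded however singular $w$ may be. Consequently $\operatorname{tr}(wzw^{-1}Y)$ and $\operatorname{tr}(X^\mu Y)^2$ are $O(1)$.

Let $h_*$ and $v_{*\mu}$ be the Hermitian parts of $E\sqrt N\,Y$ and $(E/\kappa)X^\mu Y$. The Hermitian part of any $A$ has squared norm $(\|A\|^2+\operatorname{Re}\operatorname{tr}A^2)/2$. Using this and (10),

$$\operatorname{tr}h_0h_*+\sum_\mu\operatorname{tr}v_\mu v_{*\mu}=NE^2\sum_i\rho_i+O(1),$$

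$$\|h_*\|^2+\|v_*\|^2=\frac{NE^2}2\sum_i\rho_i^2(1+r_i^2)+O(1)=NE^2\sum_i\rho_i+O(1).$$

Moreover $\rho_i=1-\tanh\log r_i\ge1-\log r_i$ and $\sum\log r_i=D/2$. Completing the squares gives

$$\|h_0\|^2+\|v\|^2\ge\|v-v_*\|^2+NE^2(m-D/2)-C,$$

that is,

$$W_N\le C\exp\big[-\tfrac14\|v-v_*\|^2-\tfrac12(\kappa^2N-m)D\big].$$

Since $\|v_*\|\le C\|X\|$ and $e^D\ge1+\|X\|^2/\kappa^2N$, Eq. (17) follows.

The pointwise limit $W=\exp(-\|v\|^2/4-\theta\operatorname{tr}h-\|X\|^2/2\kappa^2)$ also obeys (17). Furthermore,

$$|W_N-W|\le(W_N+W)\,|\log(W_N/W)|\le CN^{-1}(W_N+W)(1+\|h\|+\|X\|)^4.$$

By (11), we may therefore replace $W_N$ by $W$ in (13) and keep only the main term of (16), with total error $O(N^{-1/2}\Delta)$.

It remains to eliminate $E$. Shift the variables by

$$\tilde h=h+\theta X^\dagger X,\qquad \tilde v_\mu=v_\mu-\theta(X^\mu+X^{\mu\dagger}).$$

Expanding $\nabla_\mu^\dagger\nabla_\mu$ shows that $\mathcal A_\theta+\theta\sum\nabla_\mu^\dagger\nabla_\mu$ is the operator $\mathcal A$ built from $\tilde h,\tilde v$. Because $\nabla_\mu w=0$, the $\delta$-function becomes $\delta(\mathcal Aw)$. On its support, $\operatorname{tr}\tilde h+\sum\operatorname{tr}\tilde v_\mu X^\mu=\operatorname{tr}\boldsymbol\omega$. Together with $\sum\operatorname{tr}(X^\mu)^2=\|\mathbf x\|^2$ and $\kappa^{-2}=1+\theta^2$, this gives

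$$We^{\varphi}=\exp\big(-\|\tilde v\|^2/4-\|X\|^2/2\big).$$

This completes the proof of Eqs. (5)–(7).

We turn to the orthogonal limit of the scalar model (2). At an *orthogonal point*, where $\tau=1$ and the odd components of $y$ vanish, the Kac–Rice determinant has no definite sign, and (6) does not apply directly. Introduce one more odd perturbation, with parameter $\varepsilon\in(0,1]$ at the orthogonal points and $0$ at all other points. Let $R^\varepsilon$ be the corresponding integral (6), and write $Z_f(M)=\operatorname{tr}f(M)$.

Our second result is as follows. *For $\tau=\pm1$ and arbitrary fixed $y_1,\dots,y_n\in\mathbb R^d$, the spectra of the $M(y_l)$ converge jointly in law as point processes. All mixed moments of the $Z_f(M(y_l))$, $f\in C_c^2$, converge as well. They are independent of $E$ and determine the limit. For $f_l\in C_c^2$,*

$$\lim_{N\to\infty}\int R_N\prod_lf_l(\omega_l)\,d\omega=\int R^\varepsilon\prod_lf_l(\omega_l)\,d\omega+O(\varepsilon).\tag{18}$$

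For the proof we trade even for odd disorder at constant total variance. With independent standard $V_\pm$ of parity $\pm$, put

$$M_t=\sqrt{\eta-t}\,V_++\sqrt t\,V_--e_0,\qquad\eta=\kappa^2N+|y|^2,\qquad e_0=\kappa NE+\theta|y|^2 .$$

Then $M(y)$ has the law of $M_t$ at $t=|y_{\rm odd}|^2$. Gaussian integration by parts turns $d/dt$ into $\partial_-^2-\partial_+^2$, the difference of the Laplacians on odd and on even Hermitian matrices. In terms of the eigenpairs $(\lambda_i,\psi_i)$ of $M_t$, second-order perturbation theory gives

$$\big|(\partial_-^2-\partial_+^2)Z_f\big|\le\sum_{i,j}\Big|\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\Big|\,|\psi_j^\dagger T\psi_i|^2,$$

where the quotient means $f''$ for equal arguments.

Let $f_*(s)=(1+s^2)^{-1}$ and $Z_*=Z_{f_*}$. For $f=f_*$ or $f\in C_c^2$, the quotient is at most $C(f_*(\lambda_i)+f_*(\lambda_j))$. The matrix $|\psi_j^\dagger T\psi_i|^2$ is doubly stochastic. Therefore

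$$\big|(\partial_-^2-\partial_+^2)Z_f\big|\le CZ_*,\qquad\|\operatorname{grad}Z_f\|^2=\operatorname{tr}f'(M_t)^2\le CZ_*.\tag{19}$$

It follows that $\frac d{dt}\langle(Z_*+p)^p\rangle\le Cp\langle(Z_*+p)^p\rangle$ for every integer $p\ge1$.

At $t=0$ we use two known facts. For the Gaussian orthogonal ensemble scaled to $[-2,2]$, the $p$-th factorial moment of the number of eigenvalues in any interval $I$ is at most $(CN|I|)^p$ [16]. The distinct eigenvalues of a standard even matrix with $\tau=-1$ and size $N$ have the law of the even-numbered eigenvalues for $\tau=1$ and size $N+1$ [17]. So in both classes, the number of eigenvalues of $M_0$ in any unit interval has $L^p$ norm at most $Cp$. Summing over intervals and applying Gronwall's inequality, we obtain for bounded $t$

$$\langle Z_*(M_t)^p\rangle^{1/p}\le Cp.\tag{20}$$

Now apply the same integration by parts to $\langle(Z_f(M_t)-Z_f(M_0))^2\rangle$. The only additional term is a bounded multiple of the product of the even gradients at $M_t$ and $M_0$. By (19) and (20) the derivative is bounded, so this mean square is at most $Ct$.

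Use this for the point $(y,\varepsilon)$ with $y$ orthogonal, taking $V_+$ proportional to the random part of $M(y)$. Then $M_{\varepsilon^2}=M(y,\varepsilon)$. Because $\theta=E/2\kappa$, we also have $M_0=(1+O(1/N))M(y)+O(1/N)$, with deterministic scalar errors. Hence

$$\limsup_{N\to\infty}\big\langle\big(Z_f(M(y,\varepsilon))-Z_f(M(y))\big)^2\big\rangle\le C\varepsilon^2 .$$

By Hölder's inequality and (20), switching on $\varepsilon$ changes any mixed moment by at most $C\varepsilon+o(1)$.

For $\varepsilon>0$, each mixed moment is a finite combination of integrals of correlators (3), and it converges by (5). The moments therefore converge at $\varepsilon=0$ as well. Eq. (18) follows because sums over distinct levels are polynomials in linear statistics. Finally, (20) gives finite exponential moments, so the limiting moments determine the joint law and imply convergence to it. This proves the second result.

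In particular, take all perturbations even and $y_l=(\sqrt{t_1},\sqrt{t_2-t_1},\dots,\sqrt{t_l-t_{l-1}},0,\dots,0)$. Then Eq. (6) gives all bulk multi-time correlation functions of Dyson's Brownian motion for $\beta=4$, started from the Gaussian ensemble. Eq. (18) gives those for $\beta=1$ as $\varepsilon\to0$.

To summarize, the two-level problem of Ref. [5] has been solved for any fixed number of levels and of Gaussian perturbations, at every bulk energy. The same formula describes the orthogonal-symplectic crossover. The dimension of the integral grows quadratically with the number of levels. For two levels and scalar parameters the triple integral of Ref. [5] remains the more economical expression, and we have not transformed Eq. (6) into that form.

---

[1] F. J. Dyson, J. Math. Phys. **3**, 1199 (1962); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A **16**, 2655 (1983).

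[3] B. Eisley and A. Zhang, arXiv:2612.06497.

[4] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[5] N. Taniguchi, A. Hashimoto, B. D. Simons and B. L. Altshuler, arXiv:cond-mat/9404026.

[6] K. B. Efetov, Adv. Phys. **32**, 53 (1983).

[7] P. J. Forrester, T. Nagao and G. Honner, arXiv:cond-mat/9811142; T. Nagao and P. J. Forrester, Nucl. Phys. B **563**, 547 (1999).

[8] I. E. Smolyarenko and B. D. Simons, arXiv:cond-mat/0303475.

[9] T. Nagao and K. Saito, arXiv:0707.2276.

[10] S. Schierenberg, F. Bruckmann and T. Wettig, arXiv:1202.3925.

[11] Y. V. Fyodorov, arXiv:2506.21058.

[12] Y. V. Fyodorov, arXiv:2609.13434.

[13] H.-J. Sommers and S. Iida, Phys. Rev. E **49**, R2513 (1994).

[14] E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001).

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chap. 6.

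[16] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

[17] P. J. Forrester and E. M. Rains, arXiv:solv-int/9907008.
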